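\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cop}{\mathcal{COP}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\Hh}{\widehat H}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\tf}{tf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]

\title{The exact cp-rank bound for the exceptional faces\\ of the completely positive cone of order 6}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Shaked-Monderer proved that the cp-rank is at most $9$ for the $6\times6$ completely positive matrices orthogonal to an exceptional extremal copositive matrix $M$. We lower this bound to $8$, which is best possible, and we find the exact maximum for every such $M$. It is the number of minimal zero supports of $M$, except for two orbits derived from the Horn matrix, where it is larger by one. As applications, we determine the maximal cp-rank for every connected graph on at most six vertices, and show that every $6\times6$ completely positive matrix of cp-rank greater than $8$ arises by a nonnegative congruence from one with graph $K_{3,3}$.
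\end{abstract}

\section{Introduction}
The matrices $A=BB^T$, with $B$ an entrywise nonnegative matrix with $n$ rows, are called \emph{completely positive}. They form a closed convex cone $\cp_n$. The least possible number of columns of $B$ is the \emph{cp-rank} $\cpr(A)$, and $p_n$ denotes the largest cp-rank in $\cp_n$.

Drew, Johnson and Loewy \cite{DJL} conjectured that $p_n=\lfloor n^2/4\rfloor$ for $n\ge4$. This holds for $n=5$ \cite{LT,SBJS} and fails for all $n\ge7$ \cite{BSU1,BSU2}. Lavi \cite{Lavi} recently showed that $p_n=n^2/2+O(n)$. For order six he records the bounds $9\le p_6\le15$, the upper one from \cite{SBBJS}. Since $p_n$ is attained at a nonsingular boundary point of $\cp_n$ \cite{SBJS}, it is natural to study the cp-rank on the faces of this cone.

The dual of $\cp_n$ for the inner product $\langle A,M\rangle=\trace(AM)$ is the cone $\cop_n$ of \emph{copositive} matrices, the symmetric $M$ with $x^TMx\ge0$ for all $x\ge0$. Such a matrix is \emph{extremal} if it spans an extreme ray of $\cop_n$. It is \emph{exceptional} if it is not the sum of a positive semidefinite matrix and a nonnegative one. Put
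\[
c(M)=\max\{\cpr(A): A\in\cp_n,\ \langle A,M\rangle=0\}.
\]
The work closest to ours is that of Shaked-Monderer \cite{S17}. Using Hildebrand's list of candidate zero patterns \cite{H14}, she proved that $c(M)\le9$ for every exceptional extremal $M\in\cop_6$. The extremal matrices of $\cop_6$ have since been classified \cite{AHD}, see also \cite{HA}, but we know of no published improvement of her bound.

We compute $c(M)$ exactly. Let $k(M)$ be the number of minimal supports of zeros of $M$, let $H$ be the Horn matrix (see Section \ref{sec:cop} for both), and let $\Hh$ be the $6\times6$ matrix obtained by repeating the last row and column of $H$. Our main result is the following.

\begin{theorem}\label{thm:main}
If $A\in\cp_6$ is orthogonal to an exceptional copositive matrix, then $\cpr(A)\le8$, and this bound is attained. More precisely, for every exceptional extremal $M\in\cop_6$,
\[
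c(M)=\begin{cases}
7=k(M)+1&\text{if $M$ is in the orbit of $H\oplus0$},\\
8=k(M)+1&\text{if $M$ is in the orbit of $\Hh$},\\
k(M)\in\{6,7,8\}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Here orbits are taken under permutation similarity and positive diagonal congruence.

The sharp bound has consequences for the whole cone. For a graph $G$, let $\cpr(G)$ be the largest cp-rank of a completely positive matrix with graph $G$, and let $\tf(G)$ be the largest number of edges in a triangle free subgraph of $G$. For connected $G$ on $n$ vertices, $\cpr(G)\ge\max(n,\tf(G))$. Equality is known for triangle free graphs \cite{DJL} and for some other classes, among them wheels \cite{S15}.

\begin{theorem}\label{thm:graphs}
Every connected graph $G$ on $n\le6$ vertices has $\cpr(G)=\max(n,\tf(G))$.
\end{theorem}

The range of $n$ cannot be extended, because $\cpr(K_7)\ge14>12=\tf(K_7)$ by \cite{BSU1}. The case $G=K_6$ gives $p_6=9$. Our last theorem shows that this value has a single source.

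\begin{theorem}\label{thm:nine}
If $A\in\cp_6$ and $\cpr(A)>8$, then $A=PKP^T$, where $P$ is a nonnegative $6\times6$ matrix and $K\in\cp_6$ has graph $K_{3,3}$. In particular, $\cpr(A)=9$.
\end{theorem}

As in \cite{S17}, we pass from $M$ to a graph on its minimal zeros and use the list in \cite{H14}. The improvement comes from a bound on the degrees in that graph, and from a lemma that moves rank one summands around a cycle of subspaces. Section 2 collects the results we quote. Section 3 contains the proof of Theorem \ref{thm:main}, and Section 4 those of Theorems \ref{thm:graphs} and \ref{thm:nine}.

\section{Preliminaries}

\subsection{Notation and terminology}
The standard basis of $\R^n$ is $e_1,\dots,e_n$, the nonnegative orthant is $\R^n_+$, and $\supp x=\{i:x_i\ne0\}$. We abbreviate index sets, writing $12$ for $\{1,2\}$ and $135$ for $\{1,3,5\}$. A \emph{pair} is a set of size two. The principal submatrix of $A$ on $\alpha$ is $A[\alpha]$, and $A$ is \emph{supported on} $\alpha$ if it vanishes outside this submatrix. A matrix is \emph{doubly nonnegative} if it is nonnegative and positive semidefinite.

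The graph $G(A)$ of a symmetric matrix has an edge $ij$, $i\neq j$, when $a_{ij}\ne0$. In a graph, $d(v)$ is the degree of $v$, and $N[v]$ consists of $v$ and its neighbours. The \emph{prism} consists of two disjoint triangles joined by a perfect matching. The \emph{octahedron} is $K_6$ with a perfect matching removed.

\subsection{Cp-factorizations and the cp-rank}
A \emph{cp-decomposition} of $A$ is a representation $A=\sum b_ib_i^T$ with nonzero $b_i\in\R^n_+$. Each $b_i$ lies in the range of $A$, and its support is a clique of $G(A)$. The following standard facts \cite{BS} will be used freely.

\begin{proposition}\label{pro:basic}
\begin{enumerate}[(a)]
\item A doubly nonnegative matrix of order $n\le4$ is completely positive, with cp-rank at most $n$.
\item If $A\in\cp_n$ and $\rank A\le2$, then $\cpr(A)=\rank A$.
\item If $K$ is completely positive and $P\ge0$, then $\cpr(PKP^T)\le\cpr(K)$.
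\item For every $r$, the set $\{A\in\cp_n:\cpr(A)\le r\}$ is closed.
\end{enumerate}
\end{proposition}

The parameter $\cpr(G)$ is additive over connected components. In the next proposition, (a) is from \cite{DJL}, (b) from \cite[Lemma 3.3]{BS}, and (c) and (d) from \cite{S15}.

\begin{proposition}\label{pro:graph}
\begin{enumerate}[(a)]
\item A connected triangle free graph $G$ on $n$ vertices has $\cpr(G)=\max(n,|E(G)|)$.
\item If $d(v)\le1$, then $\cpr(G)\le1+\cpr(G-v)$.
\item If $G'$ is a subgraph of $G$, then $\cpr(G')\le\cpr(G)$. If $G$ is connected and has $n$ vertices, then $\cpr(G)\ge\max(n,\tf(G))$.
\item The wheel $G$ formed by a $5$-cycle and a hub has $\cpr(G)=7$.
\end{enumerate}
\end{proposition}

\subsection{Copositive matrices and their zeros}\label{sec:cop}
Let $M\in\cop_n$. A nonzero $u\in\R^n_+$ with $u^TMu=0$ is a \emph{zero} of $M$. The inclusion-minimal supports of zeros are the \emph{minimal supports} of $M$, and the zeros with these supports are the \emph{minimal zeros}.

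\begin{proposition}[{\cite{DDGH}; \cite[Sections 2 and 3]{H14}}]\label{pro:zeros}
Let $M\in\cop_n$.
\begin{enumerate}[(a)]
\item If $u$ is a zero, then $M[\supp u]$ is positive semidefinite, $Mu\ge0$, and $(Mu)_i=0$ for $i\in\supp u$.
\item A minimal zero is determined up to scaling by its support. Every zero is a nonnegative combination of minimal zeros.
\item If $\sigma,\tau$ are minimal supports and $|\tau\setminus\sigma|=1$, then $\sigma\cup\tau$ contains no third minimal support.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pro:ext}
Let $M\in\cop_n$ be exceptional and extremal.
\begin{enumerate}[(a)]
\item $|m_{ij}|\le\sqrt{m_{ii}m_{jj}}$ for all $i,j$ \textup{(see \cite[Proposition 2.11]{S17})}.
\item The minimal zeros span $\R^n$ \textup{\cite[Theorem 4.5]{H14}}.
\item The support of a zero has at most $n-2$ elements \textup{\cite{DDGH}}.
\end{enumerate}
\end{proposition}

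There are no exceptional matrices of order $n\le4$ \cite{Dia}. The \emph{Horn matrix} $H\in\cop_5$ has $h_{ij}=-1$ on the edges $12,23,34,45,15$ of the $5$-cycle, and $h_{ij}=1$ elsewhere. Its minimal zeros are the vectors $e_i+e_j$ for these edges. Its zeros are the nonzero nonnegative combinations of two minimal zeros whose edges meet. The exceptional extremal matrices of order $5$ outside the orbit of $H$ are the \emph{Hildebrand matrices}. Up to scaling, each of these has exactly five zeros, all minimal \cite{H12}.

\begin{proposition}\label{pro:list}
Let $M\in\cop_6$ be exceptional and extremal.
\begin{enumerate}[(a)]
\item If $M$ has a zero diagonal entry, it is in the orbit of $H\oplus0$ or of $T\oplus0$, with $T$ a Hildebrand matrix \textup{(see \cite[proof of Lemma 3.1]{S17})}.
\item Otherwise, up to permutation, its minimal supports form one of the $44$ sets in \textup{\cite[Table 1]{H14}}. Fifteen of them are shown in Table \ref{tab}. Each of the others has six members, of which at most two are pairs; if two are pairs, they intersect.
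\item If the minimal supports form set no.\ $43$, then no zero has a support of size four contained in $12356$ or in $12456$ \textup{\cite[proof of Theorem 1.1]{S17}}.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|l||r|l|}
\hline
No.&minimal supports&No.&minimal supports\\ \hline
1&12, 13, 14, 25, 36, 56&37&12, 134, 135, 146, 256, 356, 456\\
2&12, 13, 14, 25, 36, 456&38&12, 134, 135, 246, 346, 256, 356\\
3&12, 13, 14, 25, 356, 456&39&123, 124, 125, 136, 146, 256, 356\\
4&12, 13, 14, 256, 356, 456&40&123, 124, 125, 136, 146, 356, 456\\
5&12, 13, 24, 345, 156, 456&41&123, 124, 125, 136, 246, 346, 356\\
9&12, 34, 135, 246, 156, 456&42&123, 124, 125, 136, 246, 356, 456\\
36&12, 23, 34, 45, 46, 15, 16&43&123, 124, 125, 136, 146, 256, 356, 456\\
&&44&123, 124, 135, 145, 236, 246, 356, 456\\ \hline
\end{tabular}
\caption{Part of Hildebrand's list. The indices in set no.\ 36 have been permuted.}\label{tab}
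\end{table}

\section{Proof of the main result}
Let $M\in\cop_n$. Choose a minimal zero $w_\sigma$ for each minimal support $\sigma$, and let $W$ be the matrix with these columns. Let $\Gamma$ be the graph on the minimal supports in which distinct $\sigma,\tau$ are adjacent when $w_\sigma^TMw_\tau=0$. Put
\[
Z(\sigma)=\{i:(Mw_\sigma)_i=0\}\supseteq\sigma ;
\]
this is the complementary index set of \cite{HA}. Since $Mw_\sigma\ge0$, the neighbours of $\sigma$ are exactly the other minimal supports contained in $Z(\sigma)$. For the same reason, a positive combination of minimal zeros is a zero if and only if their supports form a clique of $\Gamma$. The next observation is essentially that of \cite[Section 3]{S17}.

\begin{observation}\label{ob}
The matrices in $\cp_n$ orthogonal to $M$ are the matrices $WXW^T$ with $X$ completely positive and $G(X)\subseteq\Gamma$. Hence $c(M)\le\cpr(\Gamma)$. Equality holds if $W$ is square and nonsingular.
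\end{observation}

\begin{proof}
If $A=BB^T$ is orthogonal to $M$ and $B\ge0$, then the nonzero columns of $B$ are zeros. So $B=WY$, where the columns of $Y\ge0$ are supported on cliques of $\Gamma$, and we take $X=YY^T$. Conversely, $G(X)\subseteq\Gamma$ gives $\langle X,W^TMW\rangle=0$. If $W$ is nonsingular, then $X$ does not depend on $B$, so $\cpr(X)=\cpr(A)$.
\end{proof}

Our main tool for upper bounds is the following lemma. For a subspace $L\subseteq\R^n$, let $\cp(L)$ be the closed cone of matrices in $\cp_n$ whose range is contained in $L$.

\begin{lemma}\label{lem:cycle}
Let $L_1,\dots,L_m$ be subspaces of $\R^n$, where $m\ge2$, and put $L_{m+1}=L_1$. For each $i$ let $S_i$ be a finite set of nonzero nonnegative vectors in $L_i\cap L_{i+1}$. Suppose that
\begin{enumerate}[(i)]
\item whenever $X\in\cp_n$ has range $L_i$, there are $z\in S_i$ and $\varepsilon>0$ with $X-\varepsilon zz^T\in\cp_n$;
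\item some $f\in\R^n$ is orthogonal to every vector of $S_1$ and to no vector of $S_m$.
\end{enumerate}
Then every $A\in\sum_i\cp(L_i)$ can be written as $\sum_iX_i$ with $X_i\in\cp(L_i)$ and $\rank X_i<\dim L_i$ for all $i$.
\end{lemma}

\begin{proof}
The tuples $(X_1,\dots,X_m)\in\prod_i\cp(L_i)$ with sum $A$ form a compact set. Choose one that maximizes $f^TX_1f$.

For $i=1,\dots,m-1$ in turn, do the following. Among the nonnegative combinations $Y$ of the matrices $zz^T$, $z\in S_i$, for which $X_i-Y\in\cp_n$, take one of largest trace. Replace $X_i$ by $X_i-Y$ and $X_{i+1}$ by $X_{i+1}+Y$. By (i), the new $X_i$ has rank less than $\dim L_i$, and later steps leave it unchanged.

By (ii), these steps do not change $f^TX_1f$. If the final $X_m$ had range $L_m$, then by (i) we could move some $\varepsilon zz^T$, $z\in S_m$, from $X_m$ to $X_1$. This would increase $f^TX_1f$, which is impossible.
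\end{proof}

\begin{corollary}\label{cor:cycle}
Let $\alpha_1,\dots,\alpha_m$ be index sets of size $2$ or $3$, and put $\alpha_{m+1}=\alpha_1$. Suppose there are $v_i\in\alpha_i\cap\alpha_{i+1}$ with $v_1\ne v_m$. If $A=\sum_iX_i$, where $X_i$ is completely positive and supported on $\alpha_i$, then these summands can be chosen with $\rank X_i\le|\alpha_i|-1$. In particular, $\cpr(A)\le\sum_i(|\alpha_i|-1)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:cycle} to the coordinate subspaces of the $\alpha_i$, with $S_i=\{e_{v_i}\}$ and $f=e_{v_m}$. Condition (i) follows from Proposition \ref{pro:basic}(a), and the last assertion from Proposition \ref{pro:basic}(b).
\end{proof}

For example, let $F$ be the graph on six vertices formed by a $5$-cycle and a vertex joined to both ends of one of its edges. Its maximal cliques are a triangle and four edges, arranged in a cycle. Therefore
\begin{equation}\label{eq:F}
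\cpr(F)\le6 .
\end{equation}

We turn to $\Hh$. We have $x^T\Hh x=y^THy$ with $y=(x_1,\dots,x_4,x_5+x_6)^T$. So $\Hh$ is copositive, and it is exceptional because $H$ is a principal submatrix. Its minimal supports form set no.\ 36, and the maximal cliques of its graph $\Gamma$ are
\begin{equation}\label{eq:cliques}
\{12,23\},\quad\{23,34\},\quad\{34,45,46\},\quad\{45,46,15,16\},\quad\{15,16,12\}.
\end{equation}

\begin{lemma}\label{lem:Hhat}
$c(\Hh)=8$.
\end{lemma}

\begin{proof}
Write $w_{ij}=e_i+e_j$. From the zeros of $H$ we see that the zeros of $\Hh$ are the nonzero nonnegative vectors in the five subspaces $L_i$ below. Each $L_i$ consists of the vectors that vanish outside the given coordinates and satisfy the given equation.
\[
\begin{array}{c|c|c|c|c|c}
i&\text{coordinates}&\text{equation}&\dim L_i&S_i&j_i\\ \hline
1&123&x_2=x_1+x_3&2&\{w_{23}\}&3\\
2&234&x_3=x_2+x_4&2&\{w_{34}\}&4\\
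3&3456&x_4=x_3+x_5+x_6&3&\{w_{45}\}&5\\
4&1456&x_1+x_4=x_5+x_6&3&\{w_{15},w_{16}\}&1\\
5&1256&x_1=x_2+x_5+x_6&3&\{w_{12}\}&2
\end{array}
\]
We check the hypotheses of Lemma \ref{lem:cycle}. Condition (ii) holds with $f=e_1$. Let $X\in\cp_6$ have range $L_i$. A cp-decomposition of $X$ contains a vector $x\in L_i$ with $x_{j_i}>0$. The equation of $L_i$ shows that $\supp x\supseteq\supp z$ for some $z\in S_i$. Hence $X-\varepsilon zz^T$ is nonnegative for small $\varepsilon>0$. It is also positive semidefinite for small $\varepsilon$, as $z$ is in the range of $X$. Being supported on at most four indices, it is completely positive. This proves (i), and we obtain $c(\Hh)\le1+1+2+2+2=8$.

For the lower bound, let $A$ be the sum of the eight matrices $bb^T$ with $b=e_i+2e_j+e_l$, where $(i,j,l)$ runs over
\[
(1,2,3),\ (2,3,4),\ (3,4,5),\ (3,4,6),\ (4,5,1),\ (4,6,1),\ (5,1,2),\ (6,1,2).
\]
Then $A$ is orthogonal to $\Hh$, and $a_{56}=0$, $a_{14}=2$, $a_{55}=a_{66}=6$. Every vector $x$ in a cp-decomposition of $A$ is a zero of $\Hh$ with $x_5x_6=0$. So it vanishes outside one of these triples, and $x_j=x_i+x_l$ there. In particular, it contributes to at most one of the seven positive entries
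\[
a_{13},\ a_{24},\ a_{35},\ a_{36},\ a_{25},\ a_{26},\ a_{14}.
\]
If only one vector $x$ contributed to $a_{14}$, then $x_1x_4=2$, and one of $x_5^2,x_6^2$ would equal $(x_1+x_4)^2\ge8>6$. Thus $a_{14}$ needs two vectors, and $\cpr(A)\ge8$.
\end{proof}

Now let $M\in\cop_6$ be exceptional and extremal, with unit diagonal. Its minimal supports have at least two elements. A pair $ij$ is a minimal support exactly when $m_{ij}=-1$, and then we may take $w_{ij}=e_i+e_j$. From $Mw_{ij}\ge0$ and Proposition \ref{pro:ext}(a) we get, as in \cite[Lemma 3.2]{S17},
\begin{equation}\label{eq:path}
m_{ij}=m_{jl}=-1,\ i\ne l\quad\Longrightarrow\quad m_{il}=1,\text{ and $ij$, $jl$ are adjacent in $\Gamma$.}
\end{equation}

\begin{lemma}\label{lem:deg}
Let $M\in\cop_6$ be exceptional and extremal, with unit diagonal, and let $\sigma$ be a minimal support.
\begin{enumerate}[(a)]
\item If $|\sigma|\ge3$, then $\sigma$ lies in no triangle of $\Gamma$, and $d(\sigma)\le2$.
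\item If $\sigma$ is a pair, then $|Z(\sigma)|\le5$.
\item If $\sigma$ is a pair and at most one of its neighbours is a pair, then $d(\sigma)\le3$. If, in addition, $\sigma$ meets another minimal support that is a pair, then $d(\sigma)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The union of a clique of $\Gamma$ supports a zero, so it has at most four elements. Also, Proposition \ref{pro:zeros}(c) implies:
\begin{quote}
$(*)$ A set of size at most four that contains a minimal support of size at least three contains at most two minimal supports.
\end{quote}

(a) These two facts exclude triangles through $\sigma$. If $|\sigma|=4$, then $\sigma$ has no neighbours. If $|\sigma|=3$, each neighbour has exactly one element outside $\sigma$, and by $(*)$ different neighbours give different elements. Thus $d(\sigma)\le|Z(\sigma)|-3\le3$. If $|Z(\sigma)|=6$, then $\sigma$ would be adjacent to all the other minimal supports, of which there are at least five. Hence $|Z(\sigma)|\le5$ and $d(\sigma)\le2$.

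(b) Say $\sigma=12$, and suppose $M(e_1+e_2)=0$. Let $v$ be the first column of $M$. The second column is $-v$, and $v_1=1$, $v_2=-1$. So $M=vv^T+(0\oplus C)$ with $C$ of order $4$. Every $y\in\R^4_+$ extends to a vector $x=(x_1,x_2,y)\ge0$ with $v^Tx=0$, and then $y^TCy=x^TMx\ge0$. Thus $C\in\cop_4$. Since $C$ is not exceptional, neither is $M$, a contradiction.

(c) By (b), $Z(\sigma)$ lies in a set $\alpha$ of size five. There are three sets $\beta$ of size four with $\sigma\subset\beta\subset\alpha$. Each neighbour of $\sigma$ lies in at least one of them, and by $(*)$ none of them contains two neighbours. So $d(\sigma)\le3$. A pair meeting $\sigma$ is a neighbour by \eqref{eq:path}, and it lies in two of the sets $\beta$. This gives the second claim.
\end{proof}

The last lemma of this section supplies a lower bound.

\begin{lemma}\label{lem:lower}
If the minimal zeros of $M\in\cop_n$ span $\R^n$ and $k(M)\le n+1$, then $\cpr(WW^T)=k(M)$. In particular, $c(M)\ge k(M)$.
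\end{lemma}

\begin{proof}
For $k(M)=n$ this follows from the rank. Let $k(M)=n+1$, and let $\lambda$ span the kernel of $W$. No minimal zero is a nonnegative combination of the others, so $\lambda$ has at least two positive and two negative entries.

Let $WW^T=BB^T$ with $B\ge0$, and write $B=WY$ with $Y\ge0$. Then $W(YY^T-I)W^T=0$, so $YY^T-I=\lambda\mu^T+\mu\lambda^T$ for some vector $\mu$. Hence
\[
\lambda_i\mu_j+\mu_i\lambda_j\ge0\qquad(i\ne j).
\]
If $\lambda_j=0$, this gives $\mu_j=0$. For the other indices put $t_i=\mu_i/\lambda_i$. For $i\neq j$ we have $t_i+t_j\ge0$ when $\lambda_i\lambda_j>0$, and $t_i+t_j\le0$ when $\lambda_i\lambda_j<0$.

Take any two indices at which $\lambda$ is positive and any two at which it is negative. The sum of the four corresponding $t_i$ is both nonnegative and nonpositive. So all six pairwise sums vanish, and the four numbers are zero. Thus $\mu=0$ and $YY^T=I$, and $B$ has at least $n+1$ columns.
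\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An exceptional matrix is a sum of extremal copositive matrices, at least one of them exceptional. A completely positive matrix orthogonal to the sum is orthogonal to each term. So the first sentence of the theorem follows from the formula for $c(M)$ and Lemma \ref{lem:Hhat}. Both $c(M)$ and $k(M)$ are constant on orbits.

If $M$ has a zero diagonal entry, we use Proposition \ref{pro:list}(a). In both cases $k(M)=6$ and $W$ is nonsingular. The graph $\Gamma$ is the wheel for $H\oplus0$ and a star for $T\oplus0$. By Observation \ref{ob} and Proposition \ref{pro:graph}, $c(M)$ is $7$ and $6$, respectively.

From now on $M$ has unit diagonal, and we go through Hildebrand's list.

\medskip\noindent{\bf Set no.\ 36.} Any two indices are at distance at most two in the graph formed by these seven pairs. So \eqref{eq:path} gives $M=\Hh$, and Lemma \ref{lem:Hhat} applies.

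\medskip\noindent{\bf Set no.\ 44.} This set does not occur in the classification \cite{AHD}. We include a direct argument, using angles as in \cite{DDGH,H12}. The supports are the triples with one index from each of $16$, $25$, $34$. For each of them, $M[\sigma]$ is the Gram matrix of three unit vectors in the plane that have a vanishing positive combination. So the angles $\theta_{ij}=\arccos m_{ij}$ sum to $2\pi$ on each triple.

Put $t_1=0$, $t_j=\theta_{1j}$ for $j=2,5$, and $t_l=-\theta_{1l}$ for $l=3,4$. For all these $j,l$ we have, modulo $2\pi$,
\[
t_l-t_j\equiv\theta_{jl},\qquad t_j-\theta_{6j}\equiv t_l+\theta_{6l}.
\]
The four numbers occurring in the second congruence therefore have a common value $t_6$ modulo $2\pi$. The positive semidefinite matrix $Q=(\cos(t_i-t_j))$ agrees with $M$ except possibly at $16$, $25$, $34$. Hence $w^TQw=0$, and so $Qw=0$, for every minimal zero $w$. If the supports of two minimal zeros $w,w'$ differ only by exchanging $i$ for its partner $i'$, then
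\[
0\le w^TMw'=w^T(M-Q)w'=(m_{ii'}-q_{ii'})w_iw'_{i'} .
\]
Thus $M-Q\ge0$, and $M$ is not exceptional.

\medskip For the remaining sets we first show that $\cpr(\Gamma)\le k(M)$.

\medskip\noindent{\bf Sets no.\ 1--4.} By \eqref{eq:path}, each of $Z(12)$, $Z(13)$, $Z(14)$ contains $1234$. By Lemma \ref{lem:deg}(b), none of $12,13,14$ is adjacent to a support containing $56$. Also $m_{23}=m_{24}=m_{34}=1$. When $25$ is a minimal support, $m_{35},m_{45}>-1$ then gives $Z(25)\subseteq1256$. Likewise $Z(36)\subseteq1356$ when $36$ is a minimal support.

For set 1, it follows that $\Gamma$ is contained in the union of the triangle $12,13,14$ and the path $12,25,56,36,13$. This is the graph $F$ of \eqref{eq:F}. For set 2, the vertices $25,36,456$ have degree at most one, and Proposition \ref{pro:graph}(b) applies. For sets 3 and 4, each component of $\Gamma$ has at most four vertices. In all four cases $\cpr(\Gamma)\le6$.

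\medskip\noindent{\bf Sets no.\ 5--35 and 37--43.} We claim that $\Gamma$ is triangle free, and that all degrees are at most $2$, with the possible exception of one vertex of degree $3$. Apart from sets 5 and 9, this is immediate from Proposition \ref{pro:list}(b) and Lemma \ref{lem:deg}.

For set 9 it only remains to show that $d(12)\le2$. The possible neighbours of $12$ are $34,135,246,156$. Any three of them cover $3456$, so Lemma \ref{lem:deg}(b) allows at most two.

For set 5 we have $m_{14}=1$ and $m_{34}>-1$, so $4\notin Z(13)$. Hence $13$ and $24$ are not adjacent. Thus $\Gamma$ is triangle free, and Lemma \ref{lem:deg}(c) gives $d(13),d(24)\le2$. The only possible third neighbour of $12$ is $156$, which is excluded by Lemma \ref{lem:deg}(b). This proves the claim.

By the claim, a connected subgraph of $\Gamma$ on $r$ vertices has degree sum at most $2r+1$, and so at most $r$ edges. Proposition \ref{pro:graph}(a) yields
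\begin{equation}\label{eq:sub}
\cpr(\Gamma')\le|V(\Gamma')|\quad\text{for every subgraph $\Gamma'$ of $\Gamma$.}
\end{equation}

\medskip By Observation \ref{ob}, we now have $c(M)\le k(M)$ for sets 1--35 and 37--43. The reverse inequality follows from Lemma \ref{lem:lower}, except for set 43, where $k(M)=8$.

For set 43 we use a linear independence argument, as in \cite{BSU1}. Let $A=WW^T$. Since $a_{34}=0$, Proposition \ref{pro:list}(c) shows that every vector in a cp-decomposition of $A$ has support of size at most three, and so is a minimal zero. The pairs $23,24,15,26,35,45$ lie only in the supports $123,124,125,256,356,456$, respectively, and the two remaining supports are distinct. So the eight matrices $w_\sigma w_\sigma^T$ are linearly independent. All of them must therefore occur in every cp-decomposition of $A$, and $\cpr(A)=8$.
\end{proof}

\section{The cp-rank of graphs on six vertices}
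To apply Theorem \ref{thm:main} to an arbitrary matrix, we subtract multiples of rows and columns from one another for as long as possible. Elementary congruences of this kind were used in order five by Berman and Xu \cite{BX}. Call a graph \emph{reduced} if it has no two distinct vertices $i,j$ with $N[j]\subseteq N[i]$.

\begin{lemma}\label{lem:reduce}
Let $A\in\cp_n$ be nonsingular. Then $A=PKP^T$, where $P$ is square and nonnegative, $K\in\cp_n$ is nonsingular with unit diagonal, $G(K)\subseteq G(A)$, and either $G(K)$ is reduced or $K$ is orthogonal to an exceptional copositive matrix.
\end{lemma}

\begin{proof}
Consider all $(P,K)$ with $P\ge0$ square, $K\in\cp_n$ of unit diagonal, and $A=PKP^T$. Diagonal scaling shows that this set is nonempty. It is compact, because $\sum_jp_{ij}^2\le a_{ii}$. Choose $(P,K)$ with $\det K$ maximal. Both matrices are nonsingular. After permuting the columns of $P$, and $K$ accordingly, $P$ has a positive diagonal. Then $a_{ij}\ge p_{ii}k_{ij}p_{jj}$ gives $G(K)\subseteq G(A)$.

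Suppose that $N[j]\subseteq N[i]$ in $G(K)$, with $i\ne j$. Put $S=I-\varepsilon e_ie_j^T$ and $K_\varepsilon=SKS^T$. This matrix differs from $K$ only in row and column $i$. There its off-diagonal entries are $k_{il}-\varepsilon k_{jl}$, and its diagonal entry is $\delta=1-2\varepsilon k_{ij}+\varepsilon^2$. For all small $\varepsilon>0$, the matrix $K_\varepsilon$ is doubly nonnegative and $0<\delta<1$.

Write $K_\varepsilon=DK'D$, where $D$ is a positive diagonal matrix and $K'$ has unit diagonal. Then
\[
A=(PS^{-1}D)K'(PS^{-1}D)^T,\qquad S^{-1}\ge0,\qquad \det K'=\delta^{-1}\det K>\det K .
\]
By maximality, $K_\varepsilon\notin\cp_n$. So there is an extremal $M_\varepsilon\in\cop_n$ with $\langle K_\varepsilon,M_\varepsilon\rangle<0$. It is exceptional, because $K_\varepsilon$ is doubly nonnegative. By Proposition \ref{pro:ext}(a) we may normalize $\trace M_\varepsilon=1$, and these matrices are then bounded. A limit point $M$ as $\varepsilon\to0$ is copositive, has trace $1$, and is orthogonal to $K$.

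If $M=Q+R$ with $Q$ positive semidefinite and $R\ge0$, then $\langle K,Q\rangle=\langle K,R\rangle=0$. As $K$ is positive definite and nonnegative, this forces $Q=0$ and $\trace R=0$, a contradiction. So $M$ is exceptional.
\end{proof}

The next lemma deals with the second alternative.

\begin{lemma}\label{lem:exc}
If a nonsingular $A\in\cp_6$ is orthogonal to an exceptional copositive matrix $M$, then $\cpr(A)\le\max(6,\tf(G(A)))$.
\end{lemma}

\begin{proof}
We may assume that $M$ is extremal and $\cpr(A)\ge7$. By Theorem \ref{thm:main} and its proof, we may also assume that $M$ is $H\oplus0$ or $\Hh$, or has one of the sets no.\ 37--43. Write $A=WXW^T$ as in Observation \ref{ob}. If $x_{\sigma\tau}>0$, where $\sigma=\tau$ is allowed, then $\sigma\cup\tau$ is a clique of $G(A)$.

\medskip\noindent{\bf Sets no.\ 37--43.} By \eqref{eq:sub}, at least seven diagonal entries of $X$ are positive. The members of these seven sets cover $13,12,13,13,14,14,14$ pairs, respectively. In set 43, omitting a support loses at most one pair. So $G(A)$ has at least $12$ edges. A uniformly random partition of the vertices into two triples separates a given pair with probability $3/5$. Some partition therefore cuts at least $\lceil 36/5\rceil=8$ edges, and $\tf(G(A))\ge8\ge\cpr(A)$.

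\medskip\noindent{\bf The matrix $H\oplus0$.} Here $\cpr(A)=7$. As $X$ is nonsingular, $G(A)$ contains the $5$-cycle $1,2,3,4,5$. The hub of the wheel has degree at least two in $G(X)$, since otherwise $\cpr(X)\le1+5$. So in $G(A)$ the vertex $6$ has at least three neighbours on the cycle, and two of these are not consecutive. This gives a triangle free subgraph with $7$ edges.

\medskip\noindent{\bf The matrix $\Hh$.} This matrix is invariant under the permutations $(56)$ and $(14)(23)$. If $a_{16}=0$, then the row of $X$ indexed by $16$ vanishes, and so does $x_{15,46}$. By \eqref{eq:cliques}, the graph of the rest of $X$ is contained in a copy of $F$, contrary to $\cpr(A)\ge7$. By symmetry, $15,16,45,46$ are all edges of $G(A)$.

The corresponding four zeros span only three dimensions. As $A$ is nonsingular, the diagonal entries of $X$ at $12,23,34$ are positive. So $G(A)$ contains all seven pairs of set 36, and $\tf(G(A))\ge7$.

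If $12$ and $34$ both have degree at most one in $G(X)$, delete them and then the isolated vertex $23$. Proposition \ref{pro:graph}(b) gives $\cpr(A)\le3+4=7$. Otherwise, by symmetry, $12$ is adjacent in $G(X)$ to two of $23,15,16$. Then $G(A)$ contains two of the edges $13,25,26$. Together with $15,16,45,46,23,34$, these are eight edges between $124$ and $356$. So $\tf(G(A))\ge8\ge\cpr(A)$.
\end{proof}

For the first alternative we need to know the reduced graphs.

\begin{lemma}\label{lem:reduced}
A reduced graph on six vertices that contains a triangle is the prism, the prism with an edge of one triangle removed, or the octahedron.
\end{lemma}

\begin{proof}
Let $123$ be a triangle. The sets $T_i=N[i]\cap\{4,5,6\}$, $i=1,2,3$, are pairwise incomparable. So they are the three singletons or the three pairs.

In the first case, say $T_i=\{i+3\}$. Since $N[i+3]\not\subseteq N[i]$, each of $4,5,6$ has a neighbour in $456$. So these vertices span two or three edges.

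In the second case, say $T_i=\{4,5,6\}\setminus\{i+3\}$. Then $N[2]$ misses only $5$, so $N[4]\not\subseteq N[2]$ makes $45$ an edge. By symmetry $46$ and $56$ are edges, and the graph is the octahedron.
\end{proof}

\begin{lemma}\label{lem:oct}
We have $\cpr(G)\le7$ for the prism and $\cpr(G)\le8$ for the octahedron.
\end{lemma}

\begin{proof}
Let $A$ be completely positive, with $G(A)$ the prism. Then $A$ is a sum of completely positive matrices supported on the maximal cliques, say $123$, $456$, $14$, $25$, $36$. The term on $36$ has the form $bb^T+te_3e_3^T$ with $b\ge0$ and $t\ge0$. Add $te_3e_3^T$ to the term on $123$, and apply Corollary \ref{cor:cycle} to $123,25,456,14$. This gives $\cpr(A)\le1+6$.

Now let $G(A)$ be the octahedron, consisting of the cycle $1,2,3,4$ and two nonadjacent vertices $5,6$ joined to all of it. Let $(p_i,q_i)$ be $(5,6)$ for odd $i$ and $(6,5)$ for even $i$. With indices on the cycle taken modulo $4$, the eight triangles are
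\[
\alpha_i=\{i,i+1,p_i\},\qquad\beta_i=\{i,i+1,q_i\}\qquad(i=1,\dots,4).
\]
Every edge lies in some $\alpha_j$. Consider the representations $A=\sum_i(X_i+Y_i)$ with $X_i,Y_i$ completely positive and supported on $\alpha_i,\beta_i$, respectively. They form a nonempty compact set. Call one \emph{optimal} if it minimizes $\varphi=\sum_i(Y_i)_{q_iq_i}$.

\smallskip\noindent\emph{Claim. In an optimal representation, if $Y_i[\beta_i]$ is entrywise positive, then $\rank Y_i=1$.}

\smallskip Suppose not, and take a plane in the range of $Y_i[\beta_i]$ that contains one of its columns. The plane meets $\R^3_+$ in a cone with two extreme rays. Both rays lie on the boundary of $\R^3_+$, and at least one has a positive coordinate at $q_i$. Thus the range of $Y_i$ contains a vector $z\ge0$ with $q_i\in\supp z\subsetneq\beta_i$. For small $\varepsilon>0$, the matrix $Y_i-\varepsilon zz^T$ is doubly nonnegative and supported on $\beta_i$, hence completely positive. Moving $\varepsilon zz^T$ to a suitable $X_j$ lowers $\varphi$. This proves the claim.

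Take an optimal representation and a cp-decomposition of each $Y_i$. Move every term whose support is smaller than $\beta_i$ to a suitable $X_j$; this does not increase $\varphi$. By the claim, each $Y_i$ is now either zero, or of rank one and positive on $\beta_i$. Next apply Corollary \ref{cor:cycle} to $\sum_iX_i$, with $v_i=i+1$. We obtain $\rank X_i\le2$ for all $i$, and the representation is still optimal.

Suppose that $Y_i\ne0$ and $\rank X_i=2$. Write $X_i=bb^T+dd^T$ with $b,d\ge0$, and put $p=p_i$. Then
\[
X_i=uu^T+zz^T\quad\text{with }u\ge0,\ z\ne0,\ \supp z\subseteq\{i,i+1\}.
\]
Indeed, if $r=(b_p^2+d_p^2)^{1/2}$ is zero, take $u=b$ and $z=d$. Otherwise take $u=(b_pb+d_pd)/r$ and $z=(d_pb-b_pd)/r$. For small $\varepsilon>0$, the matrix
\[
X_i-\varepsilon zz^T=(1-\varepsilon)X_i+\varepsilon uu^T
\]
is completely positive. So is $Y_i+\varepsilon zz^T$, which is positive semidefinite and entrywise positive on $\beta_i$. Since $z_{q_i}=0$, moving $\varepsilon zz^T$ from $X_i$ to $Y_i$ preserves $\varphi$ and raises the rank of $Y_i$ to two. This contradicts the claim.

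Hence $\rank X_i+\rank Y_i\le2$ for each $i$, and $\cpr(A)\le8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
By Proposition \ref{pro:graph}(c), only the upper bound is needed. Let $n=6$, and let $A\in\cp_6$ have graph $G$. Passing to $A+\varepsilon I$ and using Proposition \ref{pro:basic}(d), we may assume that $A$ is nonsingular. Take $K$ from Lemma \ref{lem:reduce}, so that $\cpr(A)\le\cpr(K)$ and $G(K)\subseteq G$.

If $K$ is orthogonal to an exceptional matrix, use Lemma \ref{lem:exc}. If $G(K)$ is triangle free, add edges of $G$ between its components, one at a time, until it is connected. The result is triangle free, so $\cpr(K)\le\max(6,\tf(G))$ by Proposition \ref{pro:graph}. Otherwise $G(K)$ is one of the three graphs in Lemma \ref{lem:reduced}. The first two have triangle free subgraphs with $7$ edges, and the third contains $K_{2,4}$, which has $8$. So Lemma \ref{lem:oct} gives $\cpr(K)\le\tf(G)$.

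If $n<6$, attach $6-n$ pendant vertices to $G$, obtaining $G'$. The graph $G'$ contains the disjoint union of $G$ and $6-n$ isolated vertices. Hence
\[
\cpr(G)+6-n\le\cpr(G')=\max(6,\tf(G)+6-n),
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nine}]
A triangle free graph on six vertices other than $K_{3,3}$ has at most $8$ edges, by Mantel's theorem. If it is disconnected, joining its components by bridges does not produce $K_{3,3}$. So every such graph has $\cpr\le8$, by Proposition \ref{pro:graph}.

First let $A$ be nonsingular, and take $P,K$ from Lemma \ref{lem:reduce}. Then $\cpr(K)>8$. By Theorem \ref{thm:main}, $G(K)$ is reduced. By Lemmas \ref{lem:reduced} and \ref{lem:oct} it is triangle free, so it is $K_{3,3}$.

In general, $\cpr(A+\varepsilon I)>8$ for all small $\varepsilon>0$, by Proposition \ref{pro:basic}(d). So $A+\varepsilon I=P_\varepsilon K_\varepsilon P_\varepsilon^T$ as above. The matrices $K_\varepsilon$ have unit diagonal, and hence both factors are bounded. Along a sequence $\varepsilon\to0$, the labelled graph $G(K_\varepsilon)$ is constant and the factors converge. In the limit, $A=PKP^T$ with $G(K)\subseteq K_{3,3}$. As $\cpr(K)>8$, we have $G(K)=K_{3,3}$. Finally, $\cpr(A)\le\cpr(K)\le9$.
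\end{proof}

We close with the part of the boundary that motivated \cite{S17}. It never reaches the maximal cp-rank.

\begin{corollary}
The largest cp-rank of a nonsingular, entrywise positive matrix on the boundary of $\cp_6$ is $8$.
\end{corollary}

\begin{proof}
Such a matrix is orthogonal to a nonzero copositive matrix, which must be exceptional. So Theorem \ref{thm:main} gives the upper bound.

For the lower bound, let $A$ be orthogonal to $\Hh$ with $\cpr(A)=8$. Take $W$ and $\Gamma$ for $\Hh$, and let $X$ be nonsingular and completely positive with $G(X)=\Gamma$. Then $WXW^T$ is nonsingular and, by \eqref{eq:cliques}, positive. So $A+\varepsilon WXW^T$ is nonsingular, positive and orthogonal to $\Hh$. By Proposition \ref{pro:basic}(d), its cp-rank is at least $8$ for small $\varepsilon>0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHD} A.~Afonin, R.~Hildebrand and P.~J.~C.~Dickinson, The extreme rays of the $6\times6$ copositive cone, \emph{J. Global Optim.} 79 (2021), 153--190.

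\bibitem{BS} A.~Berman and N.~Shaked-Monderer, \emph{Completely Positive Matrices}, World Scientific, 2003.

\bibitem{BX} A.~Berman and C.~Xu, $5\times5$ completely positive matrices, \emph{Linear Algebra Appl.} 393 (2004), 55--71.

\bibitem{BSU1} I.~M.~Bomze, W.~Schachinger and R.~Ullrich, From seven to eleven: completely positive matrices with high cp-rank, \emph{Linear Algebra Appl.} 459 (2014), 208--221.

\bibitem{BSU2} I.~M.~Bomze, W.~Schachinger and R.~Ullrich, New lower bounds and asymptotics for the cp-rank, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 20--37.

\bibitem{Dia} P.~H.~Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

\bibitem{DDGH} P.~J.~C.~Dickinson, M.~D\"ur, L.~Gijben and R.~Hildebrand, Irreducible elements of the copositive cone, \emph{Linear Algebra Appl.} 439 (2013), 1605--1626.

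\bibitem{DJL} J.~H.~Drew, C.~R.~Johnson and R.~Loewy, Completely positive matrices associated with $M$-matrices, \emph{Linear Multilinear Algebra} 37 (1994), 303--310.

\bibitem{H12} R.~Hildebrand, The extreme rays of the $5\times5$ copositive cone, \emph{Linear Algebra Appl.} 437 (2012), 1538--1547.

\bibitem{H14} R.~Hildebrand, Minimal zeros of copositive matrices, \emph{Linear Algebra Appl.} 459 (2014), 154--174; arXiv:1401.0134.

\bibitem{HA} R.~Hildebrand and A.~Afonin, On the structure of the $6\times6$ copositive cone, arXiv:2209.08039.

\bibitem{Lavi} Y.~Lavi, A linear gap for the maximal cp-rank, arXiv:2610.02289.

\bibitem{LT} R.~Loewy and B.-S.~Tam, CP rank of completely positive matrices of order 5, \emph{Linear Algebra Appl.} 363 (2003), 161--176.

\bibitem{S15} N.~Shaked-Monderer, Bounding the cp-rank by graph parameters, \emph{Electron. J. Linear Algebra} 28 (2015), 99--116.

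\bibitem{S17} N.~Shaked-Monderer, On the DJL conjecture for order 6, \emph{Oper. Matrices} 11 (2017), 71--88. Statement numbers refer to arXiv:1501.02426.

\bibitem{SBBJS} N.~Shaked-Monderer, A.~Berman, I.~M.~Bomze, F.~Jarre and W.~Schachinger, New results on the cp-rank and related properties of co(mpletely) positive matrices, \emph{Linear Multilinear Algebra} 63 (2015), 384--396.

\bibitem{SBJS} N.~Shaked-Monderer, I.~M.~Bomze, F.~Jarre and W.~Schachinger, On the cp-rank and minimal cp factorizations of a completely positive matrix, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 355--368.

\end{thebibliography}

\end{document}
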